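# Event-Triggered Extended State Observers With Optimal Transmission Rates for Open-Loop Uncertain Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Event-triggered extended state observers (ESOs) are studied for $n$th-order integrator chains with an unknown nonlinearity, bounded and colored noises, a noise-free output, and mean square bounded state and input. The known mean square bound $O(r^{-(2n+3-2i)})$ for the $i$th error of an ESO with gain $r$ costs order $r^{n+1/2}$ transmissions per unit time. It is shown that $O(r)$ suffice. If the sensor also knows the input, an average of $O(r)$ bits per unit time gives in addition an almost sure bound of the corresponding order on an infinite time interval. For deterministic inputs, converse results are proved for all causal schemes. The order $r$ is necessary whenever the total disturbance has a nonzero diffusion term, and the least number of transmissions keeping all scaled errors in a prescribed box is found with its exact asymptotic constant. Under bounded diffusion and a growth condition, the longest dwell time compatible with the box, of order $1/(r\ln r)$, is also found with its constant. If the diffusion is moreover bounded away from zero, every constant dwell time makes the error almost surely unbounded, which corrects earlier almost sure statements.

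**Index Terms**—Stochastic systems, extended state observer, event-triggering mechanism, transmission rate, dwell time.

## I. Introduction

Most engineering plants operate with incomplete models and under disturbances that cannot be measured. Active disturbance rejection control [1] collects these effects into a total disturbance, which an extended state observer (ESO) estimates together with the state. Convergence under continuous measurements is well understood [2]. Over a network, one must also ask how much communication a given accuracy requires.

An ESO with an event-triggering mechanism (ETM) was proposed for deterministic plants in [3]. Wu, Deng, Zhou and Zhao [4] treated plants driven by bounded and colored noises. For a linear ESO with gain $r$ and dwell time of order $r^{-(n+1/2)}$, they proved that the errors $e_1,\dots,e_{n+1}$ satisfy
$$\mathbb E|e_i(t)|^2\le C r^{-(2n+3-2i)},\qquad t\ge T>0.\tag{1}$$
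They also stated that almost surely
$$|e_i(t)|\le C_\omega r^{-(n+3/2-i)},\qquad t\ge T,\tag{2}$$
and gave a similar statement for a homogeneous nonlinear ESO. The closed-loop extension [5] uses the shorter dwell time $r^{-(2n+3/2)}$. Neither paper bounds the necessary communication from below.

Several ingredients used below are known. Sampling at a period proportional to $1/r$ and predicting the output between samples are established for deterministic observers [6], [7]. The information carried by the absence of an event is used in [8], and a copy of the estimator at the sensor in [9]. Threshold sampling of scalar diffusions goes back to [10], and its mean square optimality for a class of known scalar Markov processes is proved in [11]. Hitting times also give asymptotically optimal discretizations of stochastic integrals [12], [13]. These optimality results concern quadratic costs. They do not give the cost of a uniform bound such as (2), or the dwell time compatible with it.

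This paper answers these questions for the plants of [4]. The contributions are as follows.

a) Under the assumptions of [4], and with the same trigger threshold and packets, (1) is obtained with dwell time $\epsilon/r$ for any $\epsilon>0$. A nonlinear ESO with stabilizing gains has the same order in probability, and in mean square if enough moments are bounded.

b) Under the same assumptions, a sensor that knows the input achieves both (1) and (2) with $O(r)$ bits per unit time on average, using a dwell time that decreases with $t$.

c) For deterministic inputs, the order $r$ is necessary for every plant whose total disturbance has a nonzero diffusion term. With a vanishing relative quantization step, the design in b) attains the exact minimal number of transmissions for prescribed error bounds.

d) For deterministic inputs, bounded diffusion and a growth condition, the critical dwell time is determined exactly. If the diffusion is also nondegenerate, (2) is impossible with a constant dwell time. In particular, it fails for the observers of [4].

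Section II contains the model and preliminaries. Section III presents the designs and main results, Section IV an example, and Section V the conclusions. The main proofs are in Appendices A–C.

## II. Problem Formulation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\mathbb I$ for an indicator, and $\langle a\rangle^s=\operatorname{sign}(a)|a|^s$. Positive constants $c,C$ and finite random variables $C_\omega$ are independent of $r$ and $t$ and may change from line to line. The symbol $o_P$ refers to convergence in probability as $r\to\infty$. Let $Jw(t)=\int_0^tw$ and $\mathcal Jw=(J^nw,\dots,Jw,w)$. The letter $W$ denotes a standard Brownian motion, $I=[T_0,T_1]$ an interval with $0<T_0<T_1<\infty$, and $N(I)$ the number of transmissions in $I$.

For $\nu\in(1-\frac1{n+1},1]$, put $d=1-\nu$, $w_i=1-(i-1)d$ and $\gamma=w_{n+2}>0$. Given gains $a_i$, define
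$$\Phi_i(\xi)=\xi_{i+1}-a_i\langle\xi_1\rangle^{w_{i+1}},\quad 1\le i\le n+1,\quad \xi_{n+2}:=0.\tag{3}$$
The gains are called *stabilizing* if the origin of $\dot\xi=\Phi(\xi)$ is globally asymptotically stable. For $\nu=1$ this means that $s^{n+1}+a_1s^n+\dots+a_{n+1}$ is Hurwitz. Such gains remain stabilizing for $\nu$ close to $1$ [14]. The nonlinear analysis in [4] rests on the same stability property.

**Lemma II.1** ([15, Theorem 2]). *For stabilizing gains there is a continuous positive definite function $V$, of class $C^1$ off the origin, such that*
$$\nabla V\cdot\Phi\le-cV^{1-d},\quad|\partial_iV|\le CV^{1-w_i},\quad|\xi_i|\le CV^{w_i},\quad V\le C\sum_i|\xi_i|^{1/w_i}.\tag{4}$$

Here $V$ is the root of degree one of the homogeneous Lyapunov function in [15]. The inequalities extend from $\{V=1\}$ by homogeneity.

**Lemma II.2** (Anderson [16]). *If $\xi$ is a centered Gaussian vector and $K$ is closed, convex and symmetric, then $P\{\xi+a\in K\}\le P\{\xi\in K\}$ for every $a$.*

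**Lemma II.3.** *Almost surely, for all $\delta,H>0$ there is $\Xi<\infty$ such that*
$$|W(a')-W(a)|^2\le(2+\delta)h\,[\ln(T/h)+\Xi]$$
*whenever $0<h\le H$, $T\ge1$, $0\le a\le T$ and $a\le a'\le a+h$.*

*Proof.* By [17, Lemma 1.2.1], for fixed $h,T$ the largest such increment exceeds $v\sqrt h$ with probability at most $C_\delta(1+T/h)e^{-v^2/(2+\delta)}$. For $\lambda>1$ take $h=H\lambda^{-j}$, $T=\lambda^k$ and $v^2=(2+2\delta)(j+k+1)\ln\lambda$. These probabilities are summable over $j,k\ge0$. Apply the Borel–Cantelli lemma, absorb the finitely many exceptions into $\Xi$, and round general $h,T$ up to the grid. This gives the claim with factor $\lambda(2+2\delta)$. Countably many choices of $\delta,\lambda,H$ complete the proof. ∎

Let $B_1,B_2$ be independent Brownian motions for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The plant is
$$\dot x_i=x_{i+1}\ (i<n),\qquad\dot x_n=f(t,x,v_1,v_2)+u,\qquad y=x_1.\tag{5}$$
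The bounded noise is $v_1=\psi(t,B_1(t))$. The colored noise solves $dv_2=-\alpha_1v_2dt+\alpha_1\sqrt{2\alpha_2}\,dB_2$ with $\alpha_1,\alpha_2>0$. The continuous functions $f,\psi$ are unknown, the initial values are deterministic, and $u$ is progressively measurable and known to the observer.

The total disturbance is $X=x_{n+1}=f(t,x,v_1,v_2)$. Set $X(t)=X(0)$ for $t<0$, and let $\operatorname{osc}[a,b]$ be the oscillation of $X$ on $[a,b]$. For an estimate $\hat x\in\mathbb R^{n+1}$, put
$$e_i=x_i-\hat x_i,\qquad D_r=\operatorname{diag}(r^{n+3/2-i})_{i=1}^{n+1},\qquad\eta=D_re.$$
Let $U_i=J^{n+1-i}u$ for $i\le n$, and $U_{n+1}=0$.

**Lemma II.4.** *Let $s_0,\dots,s_n\ge0$ lie in $[t-Lh,t]$ and be pairwise at least $h$ apart. Suppose $|y_j-y(s_j)|\le\delta$. Let $Q$ be the polynomial of degree at most $n$ with $Q(s_j)=y_j-U_1(s_j)$. Then the interpolation estimate $\tilde x_i(t)=U_i(t)+Q^{(i-1)}(t)$ satisfies*
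$$|\tilde x_i(t)-x_i(t)|\le C_{n,L}\,h^{1-i}\big(\delta+h^n\operatorname{osc}[t-Lh,t]\big),\quad1\le i\le n+1.$$

*Proof.* The $(i-1)$th derivative of $y-U_1$ is $x_i-U_i$. Its Taylor polynomial of degree $n$ at $t$ therefore differs from $Q$ at the nodes by at most $\delta+(Lh)^n\operatorname{osc}[t-Lh,t]$. Expand this difference in the Lagrange basis, whose $(i-1)$th derivatives at $t$ are bounded by $C_{n,L}h^{1-i}$. ∎

Fix tolerances $\theta_1,\dots,\theta_{n+1}>0$ and let $|\eta|_\theta=\max_i|\eta_i|/\theta_i$. With $Z=\mathcal JW$, $\sigma\ge0$ and $0<L\le\infty$, define
$$\rho(\sigma)=\inf\{v\ge0:\sigma|Z(v)|_\theta\ge1\},\qquad\Lambda_L(\sigma)=\frac1{\mathbb E[\rho(\sigma)\wedge L]},\qquad\Lambda=\Lambda_\infty.\tag{6}$$
The process $(Z_i(c^2\cdot))_i$ has the law of $(c^{2n+3-2i}Z_i)_i$. For $c\ge1$ it follows that $\rho(\sigma)$ is stochastically at most $c^2\rho(c\sigma)$, so
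$$\Lambda_L(\sigma)\le\Lambda_L(c\sigma)\le c^2\Lambda_L(\sigma).\tag{7}$$
Together with monotone convergence at $\sigma=0$, this shows that $\Lambda_L$ is continuous. Also, $\Lambda(0)=0$ and $\Lambda_L\downarrow\Lambda$ as $L\to\infty$. As $\theta_1,\dots,\theta_n\to\infty$, $\Lambda(\sigma)$ decreases to $\sigma^2/\theta_{n+1}^2$.

## III. Event-Triggered ESO Designs and Main Results

The first design keeps the ETM of [4] and lengthens only its dwell time. For $\epsilon,\theta_0>0$ and $r\ge1$, let $t_1=0$ and
$$t_{k+1}=\inf\{t\ge t_k+\tau:\ |y(t)-y(t_k)|\ge\theta_0r^{-(n+1/2)}\},\qquad\tau=\epsilon/r.\tag{8}$$
The sensor sends $y(t_k)$ and needs no knowledge of $u$.

For $s\in[t_k,t_{k+1})$, put $s^\circ=t_k$ if $s<t_k+\tau$, and $s^\circ=s$ otherwise. Then $s-\tau<s^\circ\le s$, and the value $y(t_k)$ held at time $s$ is within $\theta_0r^{-(n+1/2)}$ of $y(s^\circ)$. For $t\ge t_*:=2n\tau$, the receiver forms the interpolation estimate $\tilde x(t)$ from the nodes $(t-2j\tau)^\circ$, $0\le j\le n$, and the corresponding held values. The ESO is
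$$\dot{\hat x}_i=\hat x_{i+1}+a_ir^{i-n-1/2}\big\langle r^{n+1/2}(\tilde x_1-\hat x_1)\big\rangle^{w_{i+1}}+\mathbb I_{\{i=n\}}u,\quad1\le i\le n+1,\tag{9}$$
with $\hat x_{n+2}=0$, $\hat x(t_*)=\tilde x(t_*)$, and $\hat x=0$ before $t_*$. For $\nu=1$, the correction term is the linear term $a_ir^i(\tilde x_1-\hat x_1)$.

In the second design the sensor knows $u$. Let $r\ge r^*:=\max\{3,n\}$ and $\zeta\in[0,\frac12]$. Let the dwell time $\tau:[0,\infty)\to(0,\epsilon/r]$ be deterministic, continuous and nonincreasing. For $t\ge t_1:=\epsilon/r$, the sensor forms $\tilde x(t)$ from the exact outputs at the nodes $t-j\tau(t)/r$, $0\le j\le n$. Between events, both ends run
$$\dot{\hat x}_i=\hat x_{i+1}+\mathbb I_{\{i=n\}}u\ \ (i\le n),\qquad\dot{\hat x}_{n+1}=0\tag{10}$$
from a common deterministic initial value. The ETM is
$$t_{k+1}=\inf\{t\ge t_k+\tau(t_k):\ |D_r(\tilde x(t)-\hat x(t^-))|_\theta\ge1\}.\tag{11}$$
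At $t_k$ the sensor sends the integers $q_{k,i}$ for which
$$\hat x_i(t_k)=\hat x_i(t_k^-)+2\zeta\theta_ir^{-(n+3/2-i)}q_{k,i}$$
is nearest to $\tilde x_i(t_k)$. If $\zeta=0$, it sends $\hat x(t_k)=\tilde x(t_k)$ unquantized. In both designs the dwell time is bounded below on compact intervals, which excludes the Zeno phenomenon.

The following assumptions are used. Subscripts on $f,\psi$ denote partial derivatives.

**Assumption (A1).** The function $f$ is $C^1$ in $(t,x)$ and $C^2$ in $(v_1,v_2)$. For some continuous function $\beta$,
$$|f|+|f_t|+|f_{v_1}|+|f_{v_1v_1}|\le\beta(v_1)(1+|x|+|v_2|),\qquad|f_x|+|f_{v_2}|+|f_{v_2v_2}|\le\beta(v_1).$$

**Assumption (A2).** The function $\psi(t,\varsigma)$ and its derivatives $\psi_t,\psi_\varsigma,\psi_{\varsigma\varsigma}$ are continuous and bounded.

**Assumption (A3).** For some $p\ge2$, $\sup_t\mathbb E(|x(t)|^p+|u(t)|^p)<\infty$.

With $p=2$, these are the hypotheses of [4, Theorem III.1]. The next assumption is imposed only where stated.

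**Assumption (A4).** The derivative $f_{v_1}$ is bounded, and almost surely $|x(t)|+|u(t)|\le C_\omega\sqrt{\ln(2+t)}$ for all $t$.

By Itô's formula and Lévy's characterization, there is an $(\mathcal F_t)$-Brownian motion $B$ such that
$$dX=\Delta\,dt+\Sigma\,dB,\qquad\Sigma=\big[(f_{v_1}\psi_\varsigma)^2+2\alpha_1^2\alpha_2f_{v_2}^2\big]^{1/2}.\tag{12}$$
Here $\Sigma$ is continuous, $\Sigma\le C(1+|x|+|v_2|)$, and $|\Delta|+|\dot x|\le C(1+|x|+|v_2|+|u|)$. Thus (A3) and the Burkholder–Davis–Gundy inequality give
$$\|\Delta(t)\|_p+\Big\|\max_{[t,t+1]}\Sigma\Big\|_p\le C,\qquad\|\operatorname{osc}[t-h,t]\|_p\le C(h+\sqrt h).\tag{13}$$
The law of the iterated logarithm gives $|v_2(t)|\le C_\omega\sqrt{\ln(2+t)}$. Under (A4), therefore, $\Sigma\le C$ and $|\Delta(t)|\le C_\omega\sqrt{\ln(2+t)}$.

The convergence of the first design is as follows.

**Theorem III.1.** *Suppose that (A1)–(A3) hold, $\nu\in(1-\frac1{n+1},1]$, and the gains are stabilizing. For all $r\ge1$, $t\ge2n\epsilon/r$ and $1\le i\le n+1$, every adapted solution of (9) under (8) has the following properties.*

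*(i) If $\nu=1$, then $\|e_i(t)\|_p\le Cr^{-(n+3/2-i)}$. In particular, the bound in (1) holds.*

*(ii) If $\nu<1$, then $P\{|e_i(t)|\ge\lambda r^{-(n+3/2-i)}\}\le C\lambda^{-p\gamma/w_i}$ for all $\lambda\ge1$. In particular, the bound in (1) holds if $p\gamma>2$.*

*(iii) If (A4) also holds, then almost surely, for all these $r,t$ simultaneously,*
$$|e_i(t)|\le C_\omega r^{-(n+3/2-i)}[\ln(r(2+t))]^{w_i/(2\gamma)}.$$

*Proof.* See Appendix A.

**Remark III.1.** The ETM of [4] does fire at rate of order $r^{n+1/2}$. On an interval where $\dot y$ is continuous and $|\dot y|\ge c$, its inter-event times are at most $\max\{\epsilon,\theta_0/c\}r^{-(n+1/2)}$. The rate under (8) is at most $r/\epsilon$.

For $\nu<1$, the injection functions in (9) are those of the nonlinear ESO in [4] with gain $\varrho$, where $r=\varrho^{2w_{n+1}/(2w_{n+1}-d)}$. In terms of $\varrho$, the error exponent in (ii) is $n+1-i+w_i/(2w_{n+1}-d)$. This exceeds every exponent stated in [4, Theorem III.2].

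The second design removes the logarithm and uses finitely many bits.

**Theorem III.2.** *Under (A1)–(A3), the ESO (10) under (11) has the following properties, with constants independent of $\zeta$ and $\tau(\cdot)$.*

*(i) For $t\ge t_1$, $\|e_i(t)\|_p\le Cr^{-(n+3/2-i)}$. Uniformly in $a\ge0$, $\mathbb EN([a,a+1])\le Cr$. If $\zeta>0$, the packets in $[a,a+1]$, apart from the one at $t_1$, can be coded with an expected total of at most $Cr\ln(1/\zeta)$ bits.*

*(ii) For each $I$, as $r\to\infty$ and $\zeta\to0$,*
$$N(I)/r\le\int_I\Lambda(\Sigma(t))\,dt+o_P(1).$$

*(iii) Let $b>1$, or let $b=0$ and (A4) hold. Suppose that, for some $\kappa>0$,*
$$\tau(t)\le\tau_\kappa(t):=\frac{\kappa}{r(1+t)^b\ln(r(1+t)^{b+1})}.\tag{14}$$
*Then almost surely $S:=\sup_t(1+t)^{-b/2}\Sigma(t)$ is finite, the bound in (2) holds simultaneously for all $r\ge r^*$ and $t\ge t_1$, and*
$$\sup_{t\ge t_1}|\eta(t)|_\theta\le\max\Big\{1,\ \zeta+\frac{\sqrt{2\kappa}\,S}{\theta_{n+1}}\Big\}+o(1)\tag{15}$$
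*as $r\to\infty$, uniformly in $\zeta$.*

*Proof.* See Appendix B.

For the converse we take $u$ deterministic, since a state-dependent input could itself carry information to the observer.

**Definition III.1.** A *causal scheme* consists of stopping times $0=t_0\le t_1\le\cdots$ tending to infinity and a right-continuous estimate with $\hat x(t)=g_k(t)$ on $[t_k,t_{k+1})$, where $g_k$ is $\mathcal B([0,\infty))\otimes\mathcal F_{t_k}$-measurable. A family of schemes, indexed by $r\to\infty$ possibly along a sequence, *meets the tolerance on $I$* if $\sup_I|\eta|_\theta\le1+o_P(1)$.

Such a scheme may know $f$, transmit the whole past of the state and the noises, and exploit the absence of events. Both designs above and those of [4] are causal schemes. For the nonlinear ESOs, the solution is understood to be selected from the receiver's own data.

**Theorem III.3.** *Suppose that (A1)–(A3) hold and $u$ is deterministic.*

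*(i) If $P\{\max_I\Sigma>0\}>0$, there is $c>0$, depending only on the plant and $I$, such that every causal scheme satisfies*
$$\int_IP\big\{|e_i(t)|\ge c\,(1+\mathbb EN(I))^{-(n+3/2-i)}\big\}\,dt\ge c,\qquad1\le i\le n+1.$$

*(ii) Every family that meets the tolerance on $I$ satisfies*
$$N(I)/r\ge\int_I\Lambda(\Sigma(t))\,dt-o_P(1).$$

*(iii) If the events of such a family in $I$ are at least $(\kappa-o(1))/(r\ln r)$ apart, with $\kappa>0$, then $2\kappa\max_I\Sigma^2\le\theta_{n+1}^2$ almost surely.*

*(iv) Let (A4) hold and $\Sigma\ge\sigma_0>0$. If a causal scheme has $t_{k+1}-t_k\ge\kappa/\ln t_k$ for all sufficiently large finite $t_k$, then*
$$\limsup_{t\to\infty}|e_{n+1}(t)|\ge\sigma_0\sqrt{2\kappa}\quad\text{a.s.}$$
*In particular, a positive constant dwell time makes this limit superior infinite.*

*Proof.* See Appendix C.

By (i), the accuracy in Theorem III.1(i) or (ii), even for one component, requires $\mathbb EN(I)\ge cr$ for large $r$. For the uniform error, the upper and lower bounds agree in their constants.

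**Corollary III.1.** *Suppose that (A1)–(A3) hold and $u$ is deterministic.*

*(i) The second design with $b=2$, $\tau=\tau_\epsilon/\ln r$ and $\zeta\to0$ satisfies $\sup_{t\ge t_1}|\eta(t)|_\theta\le1+o(1)$ almost surely. For every $I$ it attains the minimal count*
$$N(I)/r\longrightarrow\int_I\Lambda(\Sigma(t))\,dt\quad\text{in probability}.\tag{16}$$

*(ii) Let (A4) hold and $b=0$. A family with $t_{k+1}-t_k\ge\tau_\kappa(t_k)$ that meets the tolerance on every $I$ exists if and only if $2\kappa\sup_t\Sigma^2(t)\le\theta_{n+1}^2$ almost surely. In that case the second design with $\epsilon=\kappa$, $\tau=\tau_\kappa$ and $\zeta\to0$ is such a family and satisfies (16).*

*Proof.* In (i), condition (14) holds for every $\kappa>0$ once $r$ is large, so (15) gives the error bound. In (ii), sufficiency follows from (15) and necessity from Theorem III.3(iii). In both cases, Theorems III.2(ii) and III.3(ii) give (16). ∎

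**Remark III.2.** The design in Corollary III.1(i) uses no knowledge of $f$, $\psi$ or the noise intensities. When $P\{\max_I\Sigma>0\}>0$, Theorem III.3(iii) shows that a periodic scheme meeting the same tolerance needs at least order $r\ln r$ transmissions. Event triggering thus saves an unbounded factor for the uniform error.

**Remark III.3.** The example of [4] satisfies the hypotheses of Theorem III.3(iv), as shown below. Hence the almost sure assertions of [4, Theorems III.1(ii) and III.2], with random constants independent of $t$, fail for $i=n+1$. The Borel–Cantelli argument there is applied at a fixed $t$, and its random constant depends on $t$. The mean square result of [4] is unaffected.

## IV. A Worked Example

The following values are computed analytically; no simulation is reported. The example of [4] has $n=2$, $\alpha_1=\alpha_2=2$, $u=\cos2.5t$, $v_1=1.5\cos(2.5t+2.5B_1)$ and
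$$f=-2x_1-2x_2+1.5\sin(1.5x_1+1.5x_2)+v_1+2.5v_2.$$
This is a stable linear system driven by $v_2$ and a bounded signal. Thus (A1)–(A4) hold, with every $p$, and
$$\Sigma^2=100+14.0625\sin^2(2.5t+2.5B_1).$$

At $R$ transmissions per unit time, the linear design of [4] guarantees mean square errors of orders $R^{-2}$, $R^{-6/5}$ and $R^{-2/5}$ for $x_1,x_2,x_3$. Theorem III.1 gives $R^{-5}$, $R^{-3}$ and $R^{-1}$, and no causal scheme improves these orders. By Corollary III.1(ii), the dwell time $\kappa/[r\ln(r(1+t))]$ is compatible with the tolerance exactly when $\kappa\le\theta_3^2/228.125$.

## V. Concluding Remarks

For the plants of [4], the transmission rate needed for (1) has been reduced from order $r^{n+1/2}$ to order $r$. This order is optimal for deterministic inputs and nonzero diffusion. A sensor that knows the input also achieves (2), and Corollary III.1 gives the exact transmission count and, under (A4), the critical dwell time. As in [4], the output is noise-free and the channel has no delay. Measurement noise, closed-loop stability, and the cost of (2) for a sensor that does not know the input are not treated here.

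## Appendix A: Proof of Theorem III.1

Let $L_0=1+(2n+1)\epsilon$ and $G(t)=1+\sqrt r\operatorname{osc}[t-L_0/r,t]$. By (13), $\|G(t)\|_p\le C$. The nodes lie in $[t-(2n+1)\tau,t]$ and are at least $\tau$ apart, so Lemma II.4 gives
$$r^{n+3/2-i}|\tilde x_i(t)-x_i(t)|\le CG(t).\tag{17}$$

Put $\bar X(t)=r\int_{t-1/r}^tX(s)\,ds$. Define $\xi_i=\eta_i$ for $i\le n$ and $\xi_{n+1}=\sqrt r(\bar X-\hat x_{n+1})$, so that $|\eta-\xi|\le G$. With $\mu=r^{n+1/2}(\tilde x_1-x_1)$, differentiation gives $\dot\xi=r(\Phi(\xi)+g)$, where
$$g_i=a_i\big(\langle\xi_1\rangle^{w_{i+1}}-\langle\xi_1+\mu\rangle^{w_{i+1}}\big)+\mathbb I_{\{i=n\}}\sqrt r(X-\bar X)+\mathbb I_{\{i=n+1\}}\sqrt r\big(X(t)-X(t-1/r)\big).$$
Since $|\langle a+\mu\rangle^w-\langle a\rangle^w|\le2|\mu|^w$ for $0<w\le1$, (17) yields $|g|\le CG$ and $|\xi(t_*)|\le CG(t_*)$.

**Proof of (i).** The field $\Phi$ is linear and stable. Variation of constants and Minkowski's inequality give
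$$\|\xi(t)\|_p\le C\|\xi(t_*)\|_p+Cr\int_{t_*}^te^{-cr(t-s)}\|G(s)\|_p\,ds\le C.$$

**Proof of (ii).** Write $V(t)=V(\xi(t))$. By (4), $V(t_*)\le CG(t_*)^{1/\gamma}$, and there are fixed $c_1,C_1>0$ such that
$$\dot V\le rV^{1-d}\big(-c_1+C_1GV^{-\gamma}\big)\quad\text{when }V\ge1.\tag{18}$$
For $\lambda\ge2$, put $h=3\lambda^d/(c_1dr)$ and $a=\max\{t_*,t-h\}$. Since $\|\int_a^tG\|_p\le Ch$, the event
$$F=\Big\{drC_1(\lambda/2)^{-\gamma}\int_a^tG\,ds<(1-2^{-d})\lambda^d\Big\}$$
has probability at least $1-C\lambda^{-p\gamma}$.

Suppose that $F$ occurs and $V(t)\ge\lambda$. Then $V>\lambda/2$ throughout $[a,t]$. Otherwise, integrating the bound for $(V^d)'$ from the last time at which $V=\lambda/2$ would give $V(t)<\lambda$.

If $a=t_*$, this forces $V(t_*)>\lambda/2$, which has probability at most $C\lambda^{-p\gamma}$. If $a>t_*$, integration over $[a,t]$ gives $\lambda^d\le V(a)^d-3\lambda^d+\lambda^d$, so $V(a)\ge2\lambda$. Consequently,
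$$P\{V(t)\ge\lambda\}\le C\lambda^{-p\gamma}+\mathbb I_{\{a>t_*\}}P\{V(a)\ge2\lambda\}.$$
Iteration reaches $t_*$ in finitely many steps. Summing the geometric series gives $P\{V(t)\ge\lambda\}\le C\lambda^{-p\gamma}$. Now use $|\eta_i|\le CV^{w_i}+G$ and $\gamma\le w_i\le1$.

**Proof of (iii).** Inequality (18) also holds for $\nu=1$. In all cases it implies $V(t)\le C\max_{[t_*,t]}G^{1/\gamma}$. By the Dambis–Dubins–Schwarz theorem, on an extension of the space if necessary,
$$\int_0^t\Sigma\,dB=W\Big(\int_0^t\Sigma^2ds\Big).\tag{19}$$
Under (A4), apply Lemma II.3 with $h=C/r$ and $T=C(1+t)$, and use $|\Delta(t)|\le C_\omega\sqrt{\ln(2+t)}$. This gives $G(t)\le C_\omega\sqrt{\ln(r(2+t))}$ for all $r,t$, and the claim follows. ∎

## Appendix B: Proof of Theorem III.2

Write $X_s(v)=\sqrt r\,(X(s+v/r)-X(s))$. For a bounded stopping time $s$, let $Z^s$ be $\mathcal J$ applied to $\sqrt r\,(B(s+\cdot/r)-B(s))$. It has the law of $Z$ and is independent of $\mathcal F_s$.

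**Lemma B.1.** *Fix $T,L>0$. For each $r$, let $s_1\le s_1'\le s_2\le s_2'\le\dots\le T$ be stopping times, eventually equal to $T$, with $l_k:=r(s_k'-s_k)\le L$. Put*
$$R_k=\max_{0\le v\le l_k}|\mathcal JX_{s_k}(v)-\Sigma(s_k)Z^{s_k}(v)|_\theta.$$

*(a) For each $\delta>0$, $\#\{k:R_k>\delta\}=o_P(r)$.*

*(b) If $Y_k$ is $\mathcal F_{s_k'}$-measurable and $0\le Y_k\le\varphi(\Sigma(s_k))(s_k'-s_k)$ for a fixed continuous $\varphi$, then $\sum_k(Y_k-\mathbb E[Y_k|\mathcal F_{s_k}])=o_P(1)$.*

*Proof.* Let $m$ be the modulus of continuity of $\Sigma$ on $[0,T]$. By (13) and dominated convergence, $\mathbb Em(h)^2\to0$ as $h\to0$. The Cauchy–Schwarz and Doob inequalities give
$$\mathbb ER_k^2\le C_L\,\mathbb E\int_{s_k}^{s_k'}\big[\Delta^2+r\,m(L/r)^2\big]dt.\tag{20}$$
Thus $\mathbb E\sum_kR_k^2=o(r)$, which proves (a).

For (b), multiply the $k$th term by $\mathbb I_{\{\Sigma(s_k)\le H\}}$. The resulting martingale differences have total second moment at most $(LT/r)\max_{[0,H]}\varphi^2$. The truncation changes nothing on $\{\max_{[0,T]}\Sigma\le H\}$, whose probability tends to one as $H\to\infty$. ∎

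Let $\chi(t)=\max_ir^{n+3/2-i}|x_i(t)-\tilde x_i(t)|/\theta_i$. Lemma II.4 gives
$$\chi(t)\le C\sqrt r\operatorname{osc}[t-n\tau(t)/r,t].\tag{21}$$
Let $A$ be the shift matrix, $A\eta=(\eta_2,\dots,\eta_{n+1},0)$. Up to the next event,
$$\eta(t_k+v/r)=e^{Av}\eta(t_k)+\mathcal JX_{t_k}(v),\qquad|\eta(t_k)|_\theta\le\zeta+\chi(t_k).\tag{22}$$
After the dwell time, (11) also gives
$$|\eta(t)|_\theta\le1+\chi(t),\qquad t_k+\tau(t_k)\le t<t_{k+1}.\tag{23}$$

**Proof of (i).** Use (22) during a dwell time and (23) afterwards. In both cases $|\eta(t)|\le C(1+\sqrt r\operatorname{osc}[t-2\epsilon/r,t])$, so (13) gives the moment bound.

Put $t_0=0$ and $I^+=[\max\{0,a-\epsilon\},a+1]$. Let $H_k$ be $\sqrt r$ times the oscillation of $X$ on $[t_k,t_{k+1}]\cap I^+$, or zero if this set is empty. Doob's inequality on these stochastic intervals gives
$$\mathbb E\sum_kH_k^2\le Cr\,\mathbb E\int_{I^+}(\Delta^2+\Sigma^2)\,dt\le Cr.$$

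Let $\iota_k=|D_r(\tilde x(t_k)-\hat x(t_k^-))|_\theta$, so that $\iota_k\ge1$ for $k\ge2$. Consider $t_{k+1}\in[a,a+1]$ with $k\ge1$, and put $v=r(t_{k+1}-t_k)$. If $v>\epsilon$, the event occurs strictly after the dwell time, and $\iota_{k+1}=1$ by continuity.

Suppose $v\le\epsilon$. Since $r\ge r^*$ and $\tau$ is nonincreasing, the windows in (21) at $t_k$ and $t_{k+1}$ lie in $[t_{k-1},t_k]\cap I^+$ and $[t_k,t_{k+1}]\cap I^+$, respectively. Hence (22) gives, with the induced matrix norm,
$$\iota_{k+1}\le\tfrac12|e^{Av}|_\theta+C(H_{k-1}+H_k).$$

Choose $\bar v\in(0,\epsilon]$ such that $|e^{Av}|_\theta\le3/2$ on $[0,\bar v]$. For $v\le\bar v$, the inequality $\iota_{k+1}\ge1$ then implies $\iota_{k+1}\le4C(H_{k-1}+H_k)$. At most $1+r/\bar v$ events in $[a,a+1]$ have $v>\bar v$. Therefore
$$\mathbb E\sum_{k\ge2:\ t_k\in[a,a+1]}\iota_k^2\le Cr.$$
This bounds the expected number of events. It also bounds the number of bits, because $|q_{k,i}|\le\iota_k/\zeta$ and the integers have a prefix code of length at most $C\ln(2+|q|)$.

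**Proof of (ii).** Fix finite $L\ge1$ and $c>1$, and let $T=T_1+L$. Let $s_k$ enumerate the events in $I$, and let $s_k'$ be the earlier of the next event and $s_k+L/r$. For $k>N(I)$, put $s_k=s_k'=T$. The process $X$ is locally Hölder continuous of order $1/3$ by (12), so (21) gives $\bar\chi:=\sup_{[t_1,T]}\chi\to0$ almost surely.

Let $\rho_k$ be the time $\rho(c\Sigma(s_k))$ computed from $Z^{s_k}$, and put
$$E_k=\{s_k\in I,\ l_k<\rho_k\wedge L\}\in\mathcal F_{s_k'}.$$
On $E_k$, an event occurs at $s_k'$ although $\Sigma(s_k)|Z^{s_k}(l_k)|_\theta<1/c$. By (11) and (22),
$$1\le1/c+R_k+C_L(\zeta+\bar\chi).$$
Lemma B.1(a) now gives $\sum_k\mathbb I_{E_k}=o_P(r)$. The martingale sum $\sum_k(\mathbb I_{E_k}-P(E_k|\mathcal F_{s_k}))$ has second moment at most $\mathbb EN(I)=O(r)$. Hence also $\sum_kP(E_k|\mathcal F_{s_k})=o_P(r)$.

Put $Y_k=\Lambda_L(c\Sigma(s_k))(s_k'-s_k)$. On $\{s_k\in I\}$ we have $l_k\ge\rho_k\wedge L-L\mathbb I_{E_k}$, so
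$$r\,\mathbb E[Y_k|\mathcal F_{s_k}]\ge1-L\Lambda_L(c\Sigma(s_k))P(E_k|\mathcal F_{s_k}).$$
Sum over $k\le N(I)$. Lemma B.1(b) and the continuity of $\Sigma$ give
$$N(I)/r\le\sum_kY_k+o_P(1)\le\int_I\Lambda_L(c\Sigma)\,dt+o_P(1).$$
Let $c\downarrow1$ and $L\uparrow\infty$ to obtain (ii).

**Proof of (iii).** For $b>1$, (13) shows that $\sum_j(1+j)^{-b}\max_{[j,j+1]}\Sigma^2$ and $K:=\int_0^\infty(1+t)^{-b}\Delta^2dt$ have finite means. Thus $S,K<\infty$ almost surely. For $b=0$, $S$ is bounded by (A4).

Put $\Psi_r(\kappa)=\sqrt r\sup_{t\ge0}\operatorname{osc}[t,t+\tau_\kappa(t)]$. We claim that almost surely, for every $\kappa>0$,
$$\sup_{r\ge3}\Psi_r(\kappa)<\infty,\qquad\limsup_{r\to\infty}\Psi_r(\kappa)\le\sqrt{2\kappa}\,S.\tag{24}$$
For $b>1$, the drift contributes at most $[(1+\kappa)^b\kappa K/\ln r]^{1/2}$, by the Cauchy–Schwarz inequality. For $b=0$, it contributes at most $C_\omega/\sqrt r$, by (A4).

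For the martingale part, take $S_1>S$ and put $\lambda=\ln(r(1+t)^{b+1})\ge\ln r$. On $[t,t+\tau_\kappa(t)]$, the clock in (19) stays below $T=C_\omega(1+t)^{b+1}$ and increases by at most
$$h=(1+\kappa/r)^b\kappa S_1^2/(r\lambda).$$
By Lemma II.3, $r$ times the squared oscillation of the martingale is at most
$$(2+\delta)(1+\kappa/r)^b\kappa S_1^2\,\frac{\lambda+\ln\lambda+C_\omega}{\lambda}.$$
The last fraction is bounded and tends to one as $r\to\infty$, uniformly in $t$. Letting $\delta\downarrow0$ and $S_1\downarrow S$ proves (24).

By (21) and the monotonicity of $\tau_\kappa$, we have $\sup_t\chi(t)\le C\Psi_r(n\kappa/r)$. Since $\Psi_r$ is nondecreasing, (24) shows that this is bounded for $r\ge r^*$ and tends to zero. During a dwell time $v\le\kappa/\ln r$, and (22) gives
$$|\eta|_\theta\le|e^{Av}|_\theta\big(\zeta+\sup\chi\big)+\Psi_r(\kappa)\max_i\frac{v^{n+1-i}}{\theta_i}.$$
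This is bounded for $r\ge r^*$ and is at most $\zeta+\sqrt{2\kappa}S/\theta_{n+1}+o(1)$. Together with (23), it proves (2) and (15). ∎

## Appendix C: Proof of Theorem III.3

Let $s$ be a bounded stopping time. Until the first event strictly after $s$, the estimate follows the function $g_k$ for which $t_k\le s<t_{k+1}$, and this function is $\mathcal F_s$-measurable. Since $u$ is deterministic, Taylor's formula gives, until that event,
$$\eta(s+v/r)=\Gamma_s(v)+\mathcal JX_s(v),\tag{25}$$
where $\Gamma_s(v)$ is defined and $\mathcal F_s$-measurable for all $v\ge0$.

**Proof of (i).** Choose $\sigma_0,a>0$ with $\int_IP\{\Sigma(s)\ge\sigma_0\}ds\ge4a$. Use (25) with $v=1$ and $r=r_0(1+\mathbb EN(I))$, where we may assume $\mathbb EN(I)<\infty$.

For deterministic $s\in[T_0,T_1-1/r]$, (20) shows that $\mathcal JX_s(1)-\Sigma(s)Z^s(1)$ has second moment at most $\delta_r:=C(1/r+\mathbb Em(1/r)^2)$. The variable $Z_i^s(1)$ has a bounded density and is independent of $\mathcal F_s$. For any $c_0>0$, therefore,
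$$P\{|\eta_i(s+1/r)|\ge c_0\}\ge P\{\Sigma(s)\ge\sigma_0\}-P\{\text{an event in }(s,s+1/r]\}-\frac{Cc_0}{\sigma_0}-\frac{\delta_r}{c_0^2}.$$

Integrate in $s$. The first two terms contribute at least $4a-(1+\mathbb EN(I))/r=4a-1/r_0$. Choose $c_0$ small, and then $r_0\ge1/a$ large, so that each remaining term contributes at most $a$. These choices do not depend on the scheme. We obtain $\int_IP\{|\eta_i|\ge c_0\}dt\ge a$, which is (i).

**Proof of (ii).** Fix $L,\delta>0$. Let $s_1=T_0$, and let $s_{k+1}=s_k'$ be the earliest of $s_k+L/r$, $T_1$, and the first event after $s_k$. At most $1+N(I)+r|I|/L$ indices have $s_k<T_1$.

Let $E_k\in\mathcal F_{s_k'}$ be the event that $R_k\le\delta$ and $|\eta(s_k+v/r)|_\theta\le1+\delta$ for all rational $v\in[0,l_k)$. Put
$$Y_k=\Lambda(\Sigma(s_k))(s_k'-s_k)\mathbb I_{E_k}.$$
By Lemma B.1(a), the intervals with $R_k>\delta$ have total length $o_P(1)$. Since the family meets the tolerance,
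$$\sum_kY_k=\int_I\Lambda(\Sigma)\,dt+o_P(1).\tag{26}$$

Condition on $\mathcal F_{s_k}$ and write $\sigma=\Sigma(s_k)$. On $E_k\cap\{l_k>v\}$, (25) implies $|\Gamma_{s_k}+\sigma Z^{s_k}|_\theta\le1+2\delta$ at all rational points of $[0,v]$. Apply Lemma II.2 at finitely many such points and pass to the limit. This gives
$$P(E_k\cap\{l_k>v\}\mid\mathcal F_{s_k})\le P\Big\{\sigma\max_{[0,v]}|Z|_\theta\le1+2\delta\Big\}\le P\Big\{\rho\Big(\frac{\sigma}{1+3\delta}\Big)>v\Big\}.$$
Integrating in $v$ and using (7), we get
$$\mathbb E[Y_k|\mathcal F_{s_k}]\le(1+3\delta)^2r^{-1}\mathbb I_{\{s_k<T_1\}}.$$
This also holds when $\sigma=0$, since then $Y_k=0$. Lemma B.1(b) and (26) yield
$$\int_I\Lambda(\Sigma)\,dt\le(1+3\delta)^2\big(N(I)/r+|I|/L\big)+o_P(1).$$
Let $\delta\downarrow0$ and $L\uparrow\infty$.

**An estimate for (iii) and (iv).** We bound from below the probability that the noise causes a large error, either before the next event or during the dwell time that follows it. Fix $0<\sigma_0\le\sigma_1$ and $\delta>0$, and let $M=\int_0^\cdot((\Sigma\vee\sigma_0)\wedge\sigma_1)\,dB$. For a bounded stopping time $s$ and $h>0$, let $\varsigma\in\{-1,1\}$ be the sign of the last component of $\Gamma_s(rh)$, with $\varsigma=1$ at zero. Put
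$$F(s,h)=\{\varsigma(M(s+h)-M(s))\ge\delta\}.$$

The martingale $\varsigma(M(s+\cdot)-M(s))$ is a time change of a Brownian motion $W$ independent of $\mathcal F_s$. Its clock at time $h$ lies in $[\sigma_0^2h,\sigma_1^2h]$. Thus $F(s,h)$ occurs if $W(\sigma_0^2h)\ge\delta+\sigma_1\sqrt h$ and $W$ does not fall more than $\sigma_1\sqrt h$ below that value during the next $\sigma_1^2h$ time units. By the reflection principle,
$$P(F(s,h)|\mathcal F_s)\ge\pi(h):=\tfrac12P\Big\{W(1)\ge\frac{\delta}{\sigma_0\sqrt h}+\frac{\sigma_1}{\sigma_0}\Big\}.$$
As $\delta^2/h\to\infty$, we have $\ln\pi(h)\sim-\delta^2/(2\sigma_0^2h)$.

Consider a deterministic block $[s,s+h_1+h_2]$, and let $s^+$ be the first event after $s$. Let $F\in\mathcal F_{s+h_1+h_2}$ coincide with $F(s,h_1)$ on $\{s^+>s+h_1\}$ and with $F(s^+\wedge(s+h_1),h_2)$ on its complement. With $p_0=P(s^+\le s+h_1|\mathcal F_s)$,
$$P(F|\mathcal F_s)\ge\max\{\pi(h_1)-p_0,0\}+p_0\pi(h_2)\ge\pi(h_1)\pi(h_2).\tag{27}$$
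Suppose that $F$ occurs, that $\sigma_0\le\Sigma\le\sigma_1$ on the block, and that events in the block are more than $h_2$ apart. Then (25) applies on the interval used in $F$, and the choice of $\varsigma$ gives
$$\sup_{\text{block}}|e_{n+1}|\ge\delta-\int_{\text{block}}|\Delta|\,dt.\tag{28}$$

**Proof of (iii).** Suppose the conclusion fails. By continuity of $\Sigma$, there are a deterministic interval $I'\subset I$ and constants $\sigma_0,\sigma_1$ with $2\kappa\sigma_0^2>\theta_{n+1}^2$ such that $\Omega'=\{\sigma_0\le\Sigma\le\sigma_1\text{ on }I'\}$ has positive probability. Choose $\theta'>\theta_{n+1}$, $\kappa'\in(0,\kappa)$ and $L>0$ with
$$\theta'^2(1/L+1/\kappa')<2\sigma_0^2.\tag{29}$$
Take $\delta=\theta'/\sqrt r$, $h_1=L/(r\ln r)$ and $h_2=\kappa'/(r\ln r)$. By (29), the bound in (27) is at least $1/r$ for large $r$.

The interval $I'$ contains at least $cr\ln r$ consecutive blocks. By successive conditioning, $F$ occurs in one of them with probability tending to one. In every block,
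$$\sqrt r\int_{\text{block}}|\Delta|\,dt\le\Big(\frac{L+\kappa'}{\ln r}\int_I\Delta^2dt\Big)^{1/2}\longrightarrow0.$$
Hence (28) gives $\sup_I|\eta_{n+1}|\ge\theta'-o_P(1)$ on $\Omega'$. This contradicts the tolerance.

**Proof of (iv).** Take $r=1$ in (25), and let $\sigma_1$ be a bound for $\Sigma$. For any $\delta=\theta'\in(0,\sigma_0\sqrt{2\kappa})$, choose $\kappa'<\kappa$ and $L$ satisfying (29). At each large integer $s=j$, use the block with $h_1=L/\ln j$ and $h_2=\kappa'/\ln j$.

For large $j$, the corresponding event $F_j$ belongs to $\mathcal F_{j+1}$, and (27) gives $P(F_j|\mathcal F_j)\ge1/j$. By the conditional Borel–Cantelli lemma, infinitely many $F_j$ occur almost surely. Events in the $j$th block are eventually more than $h_2$ apart, and by (A4) the drift integral in (28) is at most $C_\omega/\sqrt{\ln j}$. Thus $\limsup_{t\to\infty}|e_{n+1}(t)|\ge\theta'$ almost surely. Let $\theta'\uparrow\sigma_0\sqrt{2\kappa}$. A positive constant dwell time satisfies the hypothesis for every $\kappa$, which gives the last assertion. ∎
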